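# Buffer dependence of physical blowups in multi-population mean-field neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field networks of integrate-and-fire neurons with Poissonian interactions can blow up, in the sense that a finite fraction of the neurons fires at once. For one population, Papadopoulos and Taillefumier selected a physical continuation by passing spikes through a buffer that delays interactions but loses none, and then removing the buffer. Here, we ask whether this selection is still intrinsic for several populations, each with its own buffer. We consider non-leaky neurons with strictly positive noise couplings, drift couplings of either sign, distributed refractory periods bounded away from zero, and nonexplosive initial conditions. When the buffers vanish at fixed ratios, we show that the dynamics has a unique global limit. This limit is also the mean-field limit of a finite network that delivers its spikes one at a time. We then determine exactly when it depends on the ratios. It does not if the incoming drift and noise couplings of each population are proportional. In every other network, and for every initial condition leading to a full blowup, the limits agree until full blowups begin and then split into a continuum. Inhibition is not needed: in a suitable excitatory network with two populations, changing the ratio turns a small burst into the synchronous firing of nearly all neurons.

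## 1. Introduction

### 1.1. Background

This work concerns synchrony in large networks of integrate-and-fire neurons. The state of a neuron diffuses on the positive half-line. When it reaches zero, the neuron spikes, stays inactive for a refractory period, and restarts from a level $\Lambda>0$. In the mean-field limit, the firing rate can diverge in finite time [4], and a finite fraction of the network can spike simultaneously [6].

In the diffusion approximation of Poissonian inputs [3], each spike contributes to both the drift and the variance of its targets. This leads to the delayed Poissonian mean-field (dPMF) model of [18, 16]. For $n$ populations with firing rates $f=(f_1,\dots,f_n)$, it reads
$$
\partial_t p_\alpha=(\nu_1+\lambda_1 f)_\alpha\,\partial_y p_\alpha+\tfrac12(\nu_2+\lambda_2 f)_\alpha\,\partial_y^2p_\alpha+(f_\alpha*p_\epsilon)\,\delta_\Lambda,\qquad p_\alpha(t,0)=0. \tag{1}
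$$
Here $f_\alpha$ is the flux of $p_\alpha$ through zero, $p_\epsilon$ is the density of the refractory period, and $\delta_\Lambda$ is a Dirac mass. The matrices $\lambda_1$ and $\lambda_2$ contain the drift and noise couplings.

### 1.2. Motivation

Equation (1) does not say how to continue past a blowup, and for $n=1$ conflicting continuations were proposed in [9] and [18]. Papadopoulos and Taillefumier [16] decided between them by a conservation principle. They cap the rate at which spikes are delivered at $1/\delta$, store the surplus in a buffer, and let $\delta\downarrow0$. They expect this method to extend to heterogeneous networks.

Such networks raise a question that has no counterpart for one population. There are now $n$ buffer parameters, and every choice of them conserves interactions. Their ratios, however, set the order in which different kinds of spikes arrive during a blowup. *Does the limit depend on these ratios?* If so, conservation of interactions no longer defines a single physical solution.

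The continuation results of [7, 8, 9, 16, 18] concern one population. Nadtochiy and Shkolnikov [15] treat several populations without feedback on the noise, and relate blowups to a Perron–Frobenius eigenvalue. The closest work to our question is that of Song [17]. It constructs deterministic threshold networks whose fast-synapse limit depends on whether a prescribed volley of excitation precedes one of inhibition. That mechanism requires inputs of both signs. For the recurrent model (1), we find a necessary and sufficient criterion, and it shows that order also matters in purely excitatory networks.

### 1.3. Results

The following assumptions hold throughout.

**Definition 1.1.** The parameters satisfy $\nu_1\in\mathbb R^n$, $\lambda_1\in\mathbb R^{n\times n}$, $\nu_2\in(0,\infty)^n$ and $\lambda_2\in(0,\infty)^{n\times n}$. The density $p_\epsilon$ is bounded and supported in $[\epsilon,\infty)$, with $\epsilon>0$. Its distribution function is $P_\epsilon$. All neurons are initially active, with laws $p_{0,\alpha}$ on $(0,\infty)$. These laws are *nonexplosive*: near zero they have densities with $p_{0,\alpha}(y)/(2y)\to z_{0,\alpha}\in[0,\infty)$ as $y\downarrow0$, and $\operatorname{diag}(z_0)\lambda_2$ has spectral radius less than one.

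We apply the buffer of [16] to each population.

**Definition 1.2.** Let $\delta\in(0,\infty)^n$. In the *$\delta$-buffered dynamics*, the drift and diffusion coefficients of (1) involve delivered rates $\tilde f$ in place of $f$. These rates satisfy
$$
0\le\tilde f_\beta\le 1/\delta_\beta,\qquad E_\beta(t)=\int_0^t(f_\beta-\tilde f_\beta)\ge0,\qquad \tilde f_\beta=1/\delta_\beta\ \text{ a.e. on }\{E_\beta>0\}.
$$
We call $E$ the *excess* and $F(T)=\int_0^Tf$ the *cumulative rate*. Solutions are understood through the probabilistic representation of Section 2.

**Theorem 1.3.** *Under Definition 1.1, the $\delta$-buffered dynamics exists globally and is unique. For each $d\in(0,\infty)^n$ there is a nondecreasing càdlàg function $F^d:\mathbb R_+\to\mathbb R_+^n$ such that, at every continuity point of $F^d$:*

1. *the cumulative rate of the $(\eta d)$-buffered dynamics converges to $F^d$ as $\eta\downarrow0$;*
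2. *the empirical cumulative rate of the finite network of Section 3.4, which delivers spikes one at a time according to the $d$-rule, converges in probability to $F^d$.*

*The function $F^d$ is the cumulative rate of the unique $d$-solution of Definition 2.6.*

As in [16], the excess survives the limit once blowups are unfolded by a change of time. A *full blowup* is a maximal interval of unfolded time on which the excess is nonzero. It takes no real time and produces a jump of $F^d$. Let $T_*\in[0,\infty]$ be the infimum of the real times of full blowups.

We call the couplings *proportional* if there are numbers $c_\alpha$ such that
$$
\lambda_{1,\alpha\beta}=c_\alpha\,\lambda_{2,\alpha\beta}\qquad\text{for all }\alpha,\beta. \tag{2}
$$
Our main result is the following dichotomy.

**Theorem 1.4.** *Under Definition 1.1, neither $T_*$ nor the restriction of $F^d$ to $[0,T_*)$ depends on $d$. Moreover:*

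1. *If (2) holds, then $F^d$ does not depend on $d$. The same limit is obtained whenever all the $\delta_\beta$ tend to zero, and from the finite network under any scheduling rule.*
2. *If (2) fails and $T_*<\infty$, then for every $T'>T_*$, the restrictions of the $F^d$ to $[0,T')$ form a continuum of distinct functions.*

*For every choice of parameters, there are nonexplosive initial conditions with $T_*<\infty$.*

In the diffusion approximation with nonzero synaptic weights $w_{\alpha\beta}$, one has $\lambda_{1,\alpha\beta}/\lambda_{2,\alpha\beta}=1/w_{\alpha\beta}$. Condition (2) then says that all recurrent synapses onto a given population have the same weight. It is automatic for $n=1$. It fails in every network with both excitation and inhibition, and in generic excitatory networks with $n\ge2$.

The dependence can be nearly as large as possible.

**Theorem 1.5.** *Let $\kappa>1$ and $\eta>0$. There is a two-population network satisfying Definition 1.1, with all entries of $\nu_1$ and $\lambda_1$ positive, such that:*

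1. *both components of $F^{(1,1)}$ are at most $\eta$ on $[0,1)$;*
2. *at some time in $[0,1)$, both components of $F^{(1,\kappa)}$ jump by at least $1-\eta$.*

### 1.4. Methodology and innovation

With several populations there is no common time change, and no running-supremum formula as in [16]. Our unknown is instead the curve traced by real time and the $n$ delivered spike counts. This is a graph completion in the sense of impulsive control [2], an analogy also drawn in [17].

Near each of its points, this curve behaves like a fluid queueing network [5] whose routing matrix may be critical or supercritical. We prove uniqueness inside blowups by a sublinearity argument in the style of Krasnosel'skii [13], and at their onset by a maximum principle.

The proportional case rests on a comparison argument modeled on the least action principle for sandpiles [11]. For the converse, we show that the cumulative rates determine how drift and noise were interleaved inside every past blowup. This is a form of backward uniqueness for the heat equation on a half-line (compare [10]), which we prove directly. We then make each buffer the bottleneck in turn. The resulting $n$ curves can interleave drift and noise identically only if (2) holds.

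### 1.5. Structure of the manuscript

Section 2 sets up the time-changed dynamics. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.4. Section 5 constructs the example of Theorem 1.5. Section 6 contains the proofs of three first-passage lemmas.

## 2. Multi-population dynamics via time change

In this section, we treat the delivered spikes as given. Section 2.1 defines the response of the neurons, and Section 2.2 states its regularity. Section 2.3 then imposes self-consistency.

Vector inequalities, strict or not, hold in every component. We write $|x|=\sum_\beta|x_\beta|$, and $\|\cdot\|_s$ for the supremum norm on $[0,s]$. Convergence of curves is locally uniform.

### 2.1. Drives and their responses

**Definition 2.1.** A *drive* is a Lipschitz curve $u=(t,x):\mathbb R_+\to\mathbb R_+\times\mathbb R_+^n$ with $u(0)=0$, nondecreasing coordinates, and $(t+|x|)'$ bounded away from zero. It is *normalized* if $t(s)+|x(s)|=s$.

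The coordinate $t$ is real time, and $x_\beta$ counts the delivered spikes per neuron of population $\beta$. Every drive can be normalized by reparametrization. The accumulated drift and variance are
$$
m=\nu_1t+\lambda_1x,\qquad \sigma=\nu_2t+\lambda_2x .
$$
Each $\sigma_\alpha$ is an increasing bijection of $\mathbb R_+$, which serves as the clock of population $\alpha$. Set
$$
\Psi_\alpha=t\circ\sigma_\alpha^{-1},\qquad M_\alpha=m_\alpha\circ\sigma_\alpha^{-1}.
$$
These functions are $L$-Lipschitz, with $L$ depending only on the parameters.

The *input* of a neuron of population $\alpha$ is a family $\omega=(Y_0,W,\xi_1,\xi_2,\dots)$ of independent variables. Here $Y_0\sim p_{0,\alpha}$, $W$ is a Wiener process, and $\xi_j\sim P_\epsilon$. When started from $y$ at clock value $r$, the neuron has state
$$
Y_\sigma=y+W_\sigma-W_r-M_\alpha(\sigma)+M_\alpha(r) \tag{3}
$$
until it hits zero and spikes. It starts from $Y_0$ at $r=0$. After its $j$-th spike, at clock value $\tau$, it restarts from $\Lambda$ at $\inf\{\sigma:\Psi_\alpha(\sigma)>\Psi_\alpha(\tau)+\xi_j\}$.

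Let $G_\alpha(\sigma)$ be the expected number of spikes up to $\sigma$. It depends only on the restrictions of $M_\alpha$ and $\Psi_\alpha$ to $[0,\sigma]$. Along the drive, the emitted spikes and the excess are
$$
N_\alpha(s)=G_\alpha(\sigma_\alpha(s))\le1+t(s)/\epsilon,\qquad E=N-x. \tag{4}
$$
If $t(s)\to\infty$, we write $\{t=T\}=[S(T-),S(T)]$ and set
$$
F(T)=N(S(T)),\qquad \Phi(T)=\sigma(S(T)).
$$
Thus $\Phi_\alpha$ is the right-continuous inverse of $\Psi_\alpha$, and $F_\alpha=G_\alpha\circ\Phi_\alpha$.

We drop the index $\alpha$ when one population is fixed. Let $H(\sigma,r,y)$ be the probability that (3) hits zero by $\sigma$. The strong Markov property gives the renewal equation of [16, 18],
$$
G(\sigma)=\int H(\sigma,0,y)\,p_0(dy)+\int_0^\sigma H(\sigma,r,\Lambda)\,dG_\epsilon(r), \tag{5}
$$
where the expected number of resets is
$$
G_\epsilon=R\circ\Psi,\qquad R(T)=\int P_\epsilon(T-\Psi(r))\,dG(r). \tag{6}
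$$
The function $R$ is locally Lipschitz, and $R(T)$ involves only the spikes emitted by real time $T-\epsilon$.

### 2.2. Regularity of the response

The next three lemmas are proved in Section 6. The first two are close to estimates in [16]. We need them for drifts that are not determined by $\Psi$.

**Lemma 2.2.** *For every drive, $G_\alpha$ is $C^1$ on $\mathbb R_+$. Its derivative $g_\alpha$ satisfies $g_\alpha(0)=z_{0,\alpha}$ and is positive on $(0,\infty)$.*

Hats refer to a second drive $\hat u$, and $\Delta$ denotes differences, as in $\Delta u=u-\hat u$.

**Lemma 2.3.** *Fix a population and suppose that $(M,\Psi)=(\hat M,\hat\Psi)$ on $[0,\sigma_0]$. There is $C$ such that, for all small $h>0$,*
$$
\|\Delta G\|_{\sigma_0+h}\le C\sqrt h\,\big(\|\Delta M\|_{\sigma_0+h}+\|\Delta\Psi\|_{\sigma_0+h}\big).
$$

For a closed set $\mathcal C\subset\mathbb R_+$, let $\mathcal N(s;u,\omega,\mathcal C)$ count the spikes up to parameter $s$ of a neuron for which the condition $Y\le0$ is tested only at parameters in $\mathcal C$.

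**Lemma 2.4.** *Fix a drive $u$ and $s\ge0$. For almost every $\omega$,*
$$
\mathcal N(s;u^k,\omega^k,\mathcal C^k)\to\mathcal N(s;u,\omega,\mathbb R_+)
$$
*whenever $u^k\to u$, $\omega^k\to\omega$, and the longest gap of $\mathcal C^k$ tends to zero. In particular, $u^k\to u$ implies $N^k\to N$ locally uniformly.*

Set $z_\alpha(s)=g_\alpha(\sigma_\alpha(s))$ and
$$
a(s)=\operatorname{diag}(z(s))\,\nu_2,\qquad A(s)=\operatorname{diag}(z(s))\,\lambda_2 .
$$
The entry $A_{\alpha\beta}$ is the number of spikes of type $\alpha$ caused by one delivered spike of type $\beta$. Both $a$ and $A$ are continuous, and their entries are positive for $s>0$. The spectral radius $\rho(s)$ of $A(s)$ satisfies $\rho(0)<1$. By the chain rule,
$$
E'=a\,t'+(A-I)x'\qquad\text{a.e.} \tag{7}
$$

**Corollary 2.5.** *If two drives agree on $[0,s_0]$, then as $s\downarrow s_0$,*
$$
\Delta N(s)=a(s_0)\Delta t(s)+A(s_0)\Delta x(s)+o(1)\|\Delta u\|_s. \tag{8}
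$$

*Proof.* Fix a population and write
$$
\Delta N(s)=\Delta G(\sigma(s))+\big[\hat G(\sigma(s))-\hat G(\hat\sigma(s))\big].
$$
By Lemma 2.2, the bracket equals $(z(s_0)+o(1))\Delta\sigma(s)$. For $r\le s$, we have $|\Delta M(\sigma(r))|\le|\Delta m(r)|+L|\Delta\sigma(r)|\le C\|\Delta u\|_s$, and similarly for $\Delta\Psi$. By Lemma 2.3, the first term is therefore $O(\sqrt{s-s_0})\|\Delta u\|_s$. ∎

### 2.3. Buffered and conservative solutions

A $\delta$-buffered dynamics is a drive $t\mapsto(t,x(t))$ such that $\tilde f=x'$ and $E=N-x$ satisfy Definition 1.2. By Skorokhod's reflection lemma, this is equivalent to the running-infimum formula used in [16]:
$$
x_\beta(t)=\min_{0\le r\le t}\big(N_\beta(r)+(t-r)/\delta_\beta\big). \tag{9}
$$
The limit objects are defined as follows.

**Definition 2.6.** A normalized drive is *conservative* if $E\ge0$ and $t'=0$ a.e. on the open set $\mathcal B=\{s:E(s)\ne0\}$. The components of $\mathcal B$ are its *full blowups*. A conservative drive is a *$d$-solution* if, for every $\beta$,
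$$
d_\beta x_\beta'=\max_\gamma d_\gamma x_\gamma'\qquad\text{a.e. on }\{E_\beta>0\}. \tag{10}
$$

Thus real time stands still until all emitted spikes have been delivered, and in a $d$-solution every nonempty buffer works at capacity.

**Remark 2.7.** We record three facts about conservative drives.

1. By (4), $s\le t+n(1+t/\epsilon)$, so $t(s)\to\infty$. No blowup is eternal.
2. Since $t$ is locally constant on $\mathcal B$, the excess vanishes at $S(T-)$ and $S(T)$. Hence $x$ moves from $F(T-)$ to $F(T)$ on $\{t=T\}$, and $S(T)=T+|F(T)|$.
3. If $F$ is continuous at $T$, then $\{t=T\}$ is a single point. Therefore $u^k\to u$ and $N^k\to N$ imply $F^k(T)\to F(T)$.

For $n=1$, Skorokhod's lemma turns Definition 2.6 into $\nu_2\Psi(\sigma)=\sup_{\tau\le\sigma}(\tau-\lambda_2G(\tau))$, the fixed-point equation of [16].

## 3. Vanishing-buffer limits at fixed ratios

In this section, we prove Theorem 1.3. Section 3.1 describes the onset of blowups, and Section 3.2 establishes uniqueness. Sections 3.3 and 3.4 pass to the limit in the buffered dynamics and in the finite network.

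We repeatedly use two facts. First, a Lipschitz function that starts at or below a level, and has a.e. nonpositive derivative while above it, never exceeds that level. Second, the derivative of a maximum of finitely many Lipschitz functions is a.e. that of any maximizer.

It is also convenient to use *buffer units*, in which the $\beta$-th coordinates of $x$, $N$, $E$ and $a$ are multiplied by $d_\beta$, and $A$ is conjugated accordingly. Then (7) and (8) keep their form, and (10) becomes $x'_\beta=\max_\gamma x'_\gamma$. The normalization becomes $t+\sum_\beta x_\beta/d_\beta=s$.

### 3.1. Onset of blowups

**Lemma 3.1.** *Let $u$ be conservative and $E(s_0)=0$. Then $\rho(s_0)\le1$. If $\rho(s_0)<1$, then $E=0$ on a right neighborhood of $s_0$.*

*Proof.* Suppose $\rho(s_0)>1$. Then $s_0>0$, and $A(s_0)$ has a left Perron vector $\ell>0$. By (7), $(\ell E)'>0$ a.e. near $s_0$. So $\ell E<0$ just before $s_0$, which is impossible.

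If $\rho(s_0)<1$, let $\ell=\mathbf 1^\top(I-A(s_0))^{-1}>0$. Then $\ell A(s)<\ell$ near $s_0$, so $(\ell E)'\le0$ a.e. on $\mathcal B$ near $s_0$. Hence $\ell E$ stays at zero. ∎

A full blowup therefore starts at a point where $\rho=1$. The next lemma identifies the buffers that can fill there.

**Lemma 3.2.** *Let $u$ be a $d$-solution with $E(s_0)=0$ and $\rho(s_0)=1$. Let $v>0$ be a right Perron vector of $A(s_0)$, and let $B$ be the set of indices maximizing $d_\beta v_\beta$. Then $E_\gamma=0$ on a right neighborhood of $s_0$ for all $\gamma\notin B$.*

*Proof.* Work in buffer units, write $A=A(s_0)$, and scale $v$ so that $v_\beta=1$ on $B$. Then $v_\gamma<1$ on the complement $U$ of $B$. Since
$$
A_{UU}v_U=v_U-A_{UB}\mathbf 1<v_U,
$$
the matrix $J=(I-A_{UU})^{-1}=\sum_{j\ge0}A_{UU}^j$ exists, and $JA_{UB}\mathbf 1=v_U$.

Set $V=JE_U\ge E_U$. By (7), a.e. on $\mathcal B$ near $s_0$,
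$$
V'\le(v_U+o(1))\max_\beta x'_\beta-x_U'.
$$
By (10), it follows that $V_\gamma'\le0$ a.e. on $\{E_\gamma>0\}$ near $s_0$.

Suppose that $\max_{\gamma\in U}V_\gamma/v_\gamma$ is positive. At any maximizer, $E_\gamma=V_\gamma-(A_{UU}V)_\gamma>0$, because $A_{UU}v_U<v_U$. The maximum therefore cannot grow while it is positive, and it stays at zero. ∎

### 3.2. Uniqueness

**Proposition 3.3.** *On any initial interval, there is at most one $d$-solution and at most one $\delta$-buffered dynamics.*

*Proof.* Let two $d$-solutions agree on $[0,s_0]$. It suffices to show that they agree slightly beyond $s_0$. We work in buffer units, with $a=a(s_0)$ and $A=A(s_0)$. By Lemma 3.1, there are three cases.

*(i) Inside a blowup: $E_b(s_0)>0$ for some $b$.* Here $s_0>0$, so $A$ has positive entries. Near $s_0$, both drives have constant $t$, and $x_b$ is their fastest coordinate. Reparametrize each of them beyond $s_0$ by the increment $\theta$ of $x_b$.

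Let $X(\theta)$ and $\Xi(\theta)$ be the increments of $x$ and $N$. If $E_\beta(s_0)>0$, then $X_\beta(\theta)=\theta$ for small $\theta$. Otherwise, (10) and Skorokhod's lemma give
$$
X_\beta(\theta)=\min_{0\le r\le\theta}\big(\Xi_\beta(r)+\theta-r\big). \tag{11}
$$
We have $\Xi=AX+o(\theta)$ and $X_b=\theta$. Hence, on a small interval $[0,h]$, all components of $\Xi$, $X$, $\hat\Xi$ and $\hat X$ lie between two positive multiples of $\theta$. There is thus a least $c\ge0$ such that
$$
X\le(1+c)\hat X\quad\text{and}\quad\hat X\le(1+c)X\qquad\text{on }[0,h].
$$
In particular, $|\Delta X_\beta(\theta)|\le c\theta$. Since $\Delta X_b=0$, (8) yields
$$
\Delta\Xi_\beta\le c\sum_{\gamma\ne b}A_{\beta\gamma}\hat X_\gamma+c\,o(\theta)=c\big(\hat\Xi_\beta-A_{\beta b}\theta+o(\theta)\big).
$$
The terms $o(\theta)$ do not depend on $h$. For $h$ small, the right side is at most $qc\,\hat\Xi_\beta$ for some $q\in(0,1)$. Then (11) gives $X\le(1+qc)\hat X$, and the symmetric inequality also holds. Minimality forces $c=0$.

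In the two remaining cases, fix $s_1$ slightly above $s_0$. Let $e$ be the supremum over $[s_0,s_1]$ of the norm of the remainder in (8). Then $e=o(1)\|\Delta u\|_{s_1}$ as $s_1\downarrow s_0$. On $[s_0,s_1]$,
$$
\Delta E=a\,\Delta t+(A-I)\Delta x+O(e),\qquad \Delta t+\sum_\beta\Delta x_\beta/d_\beta=0. \tag{12}
$$
It suffices to prove that $\Delta u=O(e)$, with a constant independent of $s_1$.

*(ii) Subcritical points: $E(s_0)=0$ and $\rho(s_0)<1$.* Both excesses vanish by Lemma 3.1. Hence $\Delta x=(I-A)^{-1}a\,\Delta t+O(e)$. Since $(I-A)^{-1}a\ge0$, the second identity in (12) gives $\Delta u=O(e)$.

*(iii) Critical points: $E(s_0)=0$ and $\rho(s_0)=1$.* Let $\ell$ and $v$ be left and right Perron vectors of $A$, with $\max_\beta v_\beta=1$. By (12),
$$
\ell\,\Delta E=(\ell a)\,\Delta t+O(e).
$$
For $C$ large, $\Delta t>Ce$ therefore implies $E\neq0$. Then $t'=0$, and so $\Delta t'\le0$. Thus $\Delta t\le Ce$, and by symmetry $\Delta t=O(e)$.

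Set $w_\beta=\Delta x_\beta/v_\beta$. Using $Av=v$, we rewrite (12) as
$$
\Delta E_\beta=\sum_\gamma A_{\beta\gamma}v_\gamma\,(w_\gamma-w_\beta)+O(e).
$$
Suppose that $\max w-\min w>Ce$, with $C$ large. Let $\beta$ be a maximizer and $\gamma$ a minimizer of $w$. Then $\Delta E_\beta<0<\Delta E_\gamma$, so $\hat E_\beta>0$ and $E_\gamma>0$. Lemma 3.2 gives $v_\beta=v_\gamma=1$. By (10), at almost every such point,
$$
(w_\beta-w_\gamma)'=(x_\beta'-x_\gamma')+(\hat x_\gamma'-\hat x_\beta')\le0 .
$$
Hence $\max w-\min w\le Ce$ throughout. By (12), a positive combination of the $w_\beta$ equals $-\Delta t=O(e)$. Therefore $w=O(e)$.

*(iv) Buffered dynamics.* Let two such dynamics agree up to time $t_0$. Use units in which $\delta=\mathbf 1$, and set $\theta=t-t_0$. If $t_0>0$, step (i) applies, with $a_\beta\theta$ in place of $A_{\beta b}\theta$. If $t_0=0$, then (8) and (9) give
$$
\|\Delta x_\beta\|_\theta\le\sum_\gamma A_{\beta\gamma}\|\Delta x_\gamma\|_\theta+o(1)\|\Delta x\|_\theta .
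$$
Since $\rho(0)<1$, this forces $\Delta x=0$ for small $\theta$. ∎

### 3.3. Convergence of the buffered dynamics

**Proposition 3.4.** *The $\delta$-buffered dynamics exists for every $\delta$. As $\delta\to0$, the normalized buffered drives are relatively compact, and all their limit points are conservative. Along $\delta=\eta d$, they converge to a $d$-solution $u^d$. The map $d\mapsto u^d$ is continuous.*

*Proof.* The functions $x$ with $x(0)=0$ and $0\le x_\beta'\le1/\delta_\beta$ form a compact convex set. The right side of (9) maps this set into itself, and it does so continuously by Lemma 2.4. The Schauder–Tychonoff theorem gives a fixed point.

Normalized drives are $1$-Lipschitz, hence relatively compact. Let $u^k\to u$ along a sequence $\delta^k\to0$. By Lemma 2.4, $E^k\to E$, so $E\ge0$. On a compact interval where $E_\beta>0$, we have $E_\beta^k>0$ for large $k$. There,
$$
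\delta_\beta^k\ge(t^k)'=\delta^k_\beta(x^k_\beta)'\ge\delta_\gamma^k(x_\gamma^k)'\qquad\text{a.e., for all }\gamma .
$$
Integrating over subintervals and letting $k\to\infty$ shows that $t$ is constant on this interval. If $\delta^k=\eta_kd$, dividing the last inequality by $\eta_k$ before taking the limit gives (10). Proposition 3.3 then yields convergence of the whole family.

The same passage to the limit shows that, if $d^k\to d$, every limit point of $u^{d^k}$ is a $d$-solution. ∎

By Remark 2.7, this proves the first convergence statement of Theorem 1.3.

### 3.4. Convergence of the finite network

Consider $K$ independently initialized neurons in each population. Between spikes, the active neurons of population $\alpha$ follow independent Wiener processes with drift $-\nu_{1,\alpha}$ and variance $\nu_{2,\alpha}$ per unit time. A neuron of population $\beta$ that spikes becomes refractory, and its spike joins queue $\beta$.

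While some queue is nonempty, real time is stopped and spikes are delivered one at a time. A spike from queue $\beta$ lowers each active neuron of population $\alpha$ by an independent normal variable with mean $\lambda_{1,\alpha\beta}/K$ and variance $\lambda_{2,\alpha\beta}/K$. After each delivery, all active neurons at or below zero spike. A neuron spikes at most $1+T/\epsilon$ times by time $T$, so this dynamics is globally defined. Let $F^K_\alpha(T)$ be the number of spikes of population $\alpha$ up to time $T$, divided by $K$.

A *scheduling rule* is any nonanticipating way to choose the next nonempty queue. The *$d$-rule* gives queue $\beta$ a turn at the instants $d_\beta,2d_\beta,\dots$ of an auxiliary clock. Ties are broken by index, and the turns of empty queues are skipped. Under every rule, avalanches are instantaneous and no interaction is lost.

The network defines a random normalized drive $u^K$, in which each delivery from queue $\beta$ is a segment of length $1/K$ in the direction $x_\beta$. We realize the network by giving the neurons independent inputs and letting them follow (3) along $u^K$. The threshold is tested on the complement $\mathcal C^K$ of the open delivery segments. This construction has the right law because the rule is nonanticipating. Let $N^K(s)$ be the vector of spike counts up to $s$, divided by $K$.

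**Proposition 3.5.** *Almost surely, every limit point $u$ of $(u^K)$ is conservative, and $N^K\to N$ along the corresponding subsequence. Under the $d$-rule, $u^K\to u^d$ almost surely.*

*Proof.* Almost surely, the empirical law of the inputs of each population converges weakly to their common law. Fix such a realization and a subsequence with $u^K\to u$.

We use the extended mapping theorem [1, Theorem 5.5] in the following form. Let $\mu_k$ converge weakly to $\mu$, and let $\phi_k$ be uniformly bounded measurable functions. Suppose that, for $\mu$-a.e. $\omega$, we have $\phi_k(\omega_k)\to\phi(\omega)$ whenever $\omega_k\to\omega$. Then $\int\phi_k\,d\mu_k\to\int\phi\,d\mu$.

Since the realization is fixed, the maps $\mathcal N(s;u^K,\cdot,\mathcal C^K)$ are deterministic. They are bounded by $1+s/\epsilon$, and Lemma 2.4 applies to them. Hence $N^K(s)\to N(s)$ for every $s$. The convergence is locally uniform because $N^K$ is monotone and $N$ is continuous.

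Since $N^K\ge x^K$, we get $E\ge0$. On a compact interval where $E_\beta>0$, queue $\beta$ is nonempty for large $K$, so $t^K$ is constant. Under the $d$-rule, this queue uses all its turns there. The increment of $d_\beta x^K_\beta$ over any subinterval is then at least that of $d_\gamma x^K_\gamma$, up to $O(1/K)$. This gives (10), and Proposition 3.3 identifies the limit. ∎

Together with Remark 2.7, this completes the proof of Theorem 1.3.

## 4. Dependence of the limit on the buffer ratios

In this section, we prove Theorem 1.4. Section 4.1 treats proportional couplings. Section 4.2 shows that the cumulative rates retain the course of past blowups, and Section 4.3 deduces the converse.

Two assertions can be settled at once. Up to $\inf\mathcal B$, condition (10) is void, so $u^d$ is a $d'$-solution there for every $d'$. By Proposition 3.3, neither $T_*$ nor $F^d|_{[0,T_*)}$ depends on $d$.

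Next, start all neurons at a small $y>0$. This initial condition is nonexplosive. If $\mathcal B$ were empty, then $G_1(\sigma)\le\sigma/\lambda_{2,11}$ for all $\sigma$. But the bound (17) below gives $G_1(\lambda_{2,11}/2)\ge1-Cy>1/2$. Hence $T_*<\infty$.

### 4.1. Proportional couplings

**Lemma 4.1.** *Let $C_0=\max_\alpha(\lambda_2\mathbf 1)_\alpha/\nu_{2,\alpha}$. Any two conservative drives satisfy, for all $s_1$,*
$$
\max_\alpha\|\Delta\Psi_\alpha\|_{\sigma_\alpha(s_1)}\le C_0\max_\alpha\|\Delta G_\alpha\|_{\sigma_\alpha(s_1)} .
$$

*Proof.* Let $\eta$ be the maximum on the right, and fix $s\le s_1$. We apply $G$ to vectors componentwise.

*(i)* Take $\hat s$ with $\hat E(\hat s)=0$ and $\hat t(\hat s)>t(s)+C_0\eta$. If $r\le s$ and $\sigma(r)\le\hat\sigma(\hat s)$, then
$$
x(r)\le G(\sigma(r))\le\hat G(\sigma(r))+\eta\mathbf 1\le\hat x(\hat s)+\eta\mathbf 1 .
$$
By the choice of $\hat s$, this gives the strict inequality $\sigma(r)<\hat\sigma(\hat s)$. The set of such $r$ is therefore open and closed in $[0,s]$, and it contains zero. So it contains $s$, and $\hat\Psi_\alpha(\sigma_\alpha(s))\le\hat t(\hat s)$. Since $\hat t$ takes every value on $\{\hat E=0\}$, we obtain
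$$
\hat\Psi_\alpha(\sigma_\alpha(s))\le t(s)+C_0\eta .
$$

*(ii)* Suppose that $E(s)=0$ and $\hat t(\hat s)<t(s)-C_0\eta$. If $r\le\hat s$ and $\hat\sigma(r)\le\sigma(s)$, then $\hat x(r)\le\hat G(\sigma(s))\le x(s)+\eta\mathbf 1$. As in (i), it follows that $\hat\sigma(\hat s)<\sigma(s)$. Hence
$$
\hat\Psi_\alpha(\sigma_\alpha(s))\ge t(s)-C_0\eta .
$$
If $E(s)\ne0$, apply this bound at the start of the blowup containing $s$, and use the monotonicity of $\hat\Psi_\alpha$. Since $t(s)=\Psi_\alpha(\sigma_\alpha(s))$, the lemma follows. ∎

*Proof of Theorem 1.4, part 1.* Under (2),
$$
M_\alpha(\sigma)=c_\alpha\sigma+(\nu_{1,\alpha}-c_\alpha\nu_{2,\alpha})\Psi_\alpha(\sigma).
$$
For two conservative drives, set $b(s)=\max_\alpha\|\Delta\Psi_\alpha\|_{\sigma_\alpha(s)}$. If $b(s_0)=0$, then Lemmas 2.3 and 4.1 give $b(s)\le C\sqrt{s-s_0}\,b(s)$ for $s$ slightly above $s_0$. Hence $b\equiv0$.

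All conservative drives therefore share the functions $\Psi_\alpha$, $M_\alpha$ and $G_\alpha$, and so they share $F$. Propositions 3.4 and 3.5 conclude the proof. ∎

### 4.2. The cumulative rates determine the course of past blowups

Inside a blowup, the graph of $M_\alpha$ records how drift and noise are interleaved. A jump of $F$ displays only the endpoints of this graph. The firing that follows turns out to determine the rest.

**Proposition 4.2.** *Let two conservative drives satisfy $F=\hat F$ on $[0,T')$. Then, for all $T<T'$ and all $\alpha$, we have $M_\alpha=\hat M_\alpha$ and $G_\alpha=\hat G_\alpha$ on $[0,\Phi_\alpha(T)]$.*

*Proof.* We proceed in four steps.

*(i) An interval without jumps.* On $\{T<t<T'\}$, we have $t'>0$ on a set of positive measure. At almost every point of this set, $E=0$ and $E'=0$. By (7), $x'=Ax'+at'>Ax'$ there, so $\rho<1$.

By Lemma 3.1, there is an open interval in $\{T<t<T'\}$ on which $E=0$ and $\rho<1$. On it, $x'=(I-A)^{-1}at'$, and the normalization forces $t'>0$ a.e. Thus $F$ is continuous on some open interval $\mathcal I\subset(T,T')$.

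*(ii) Common data.* Fix a population and a point $\sigma_1$ of the open interval $\Phi(\mathcal I)$. On $[0,T')$, the functions $\Phi$, $R$, $M\circ\Phi$ and $G\circ\Phi$ are determined by the vector $F$. This has three consequences:

- $\Psi=\hat\Psi$ on $[0,\sigma_1]$.
- $M=\hat M$ and $g=\hat g$ near $\sigma_1$.
- On $[0,\sigma_1]$, the measures $dG_\epsilon$ and $d\hat G_\epsilon$ coincide, and $M=\hat M$ almost everywhere for this measure. Indeed, both are the image of $dR$ under $\Phi$.

By the strong Markov property, the density of $Y_\sigma+M(\sigma)$ on the event that the neuron is active is
$$
q(\sigma,y)=(\varphi_\sigma*p_0)(y)+\int_0^\sigma\varphi_{\sigma-r}(y-M(r)-\Lambda)\,dG_\epsilon(r)-\int_0^\sigma\varphi_{\sigma-r}(y-M(r))\,g(r)\,dr ,
$$
where $\varphi_\theta$ is the centered Gaussian density of variance $\theta$. For $\sigma>0$, this function is continuous in $y$ and vanishes for $y\le M(\sigma)$. It is positive for $y>M(\sigma)$, because a Brownian bridge with endpoints above $M$ stays above $M$ with positive probability.

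The first two terms of $q$ are common to both drives. Therefore $q-\hat q=w$ for $\sigma\le\sigma_1$, where we define, for all $\sigma>0$,
$$
w(\sigma,y)=\int_0^{\sigma\wedge\sigma_1}\big[\varphi_{\sigma-r}(y-\hat M(r))\,\hat g(r)-\varphi_{\sigma-r}(y-M(r))\,g(r)\big]\,dr .
$$

*(iii) The difference vanishes at $\sigma_1$.* The integrand is zero for $r$ near $\sigma_1$, so $w(\sigma_1,\cdot)$ is entire. It vanishes for $y\le M(\sigma_1)$, and hence everywhere. Integrating it against $e^{by}$ gives
$$
\int_0^{\sigma_1}e^{-b^2r/2}\big(e^{b\hat M(r)}\hat g(r)-e^{bM(r)}g(r)\big)\,dr=0\qquad\text{for all }b>0. \tag{13}
$$

*(iv) Backward propagation.* Let $y$ exceed the maximum of $M\vee\hat M$ on $[0,\sigma_1]$. We have $\int_0^\infty e^{-b^2\theta/2}\varphi_\theta(y')\,d\theta=e^{-b|y'|}/b$ for all $y'$. Consequently,
$$
\int_0^\infty e^{-b^2\sigma/2}\,w(\sigma,y)\,d\sigma
$$
equals $e^{-by}/b$ times the integral in (13). By injectivity of the Laplace transform, $w(\cdot,y)=0$.

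For $0<\sigma<\sigma_1$, the function $w$ solves the heat equation in $\{y>M\vee\hat M\}$, so it is analytic in $y$ there. It therefore vanishes in this whole region. By continuity, $q=\hat q$ at $y=(M\vee\hat M)(\sigma)$. If $M(\sigma)\ne\hat M(\sigma)$, one of these two values is zero and the other is positive. Thus $M=\hat M$ on $[0,\sigma_1]$. Since $\Psi=\hat\Psi$ there, we also have $G=\hat G$. ∎

### 4.3. Nonproportional couplings

*Proof of Theorem 1.4, part 2.* Let $T'>T_*$, and suppose that $F^d|_{[0,T')}$ does not depend on $d$. We show in steps (i)–(iii) that (2) holds.

*(i) A common blowup.* Choose a full blowup $(s_0,s_1)$ of $u^{\mathbf 1}$ at a time $T<T'$. The interval $\{t=T\}$ is the same for all $d$. By Proposition 4.2, so are $M_\alpha$ and $G_\alpha$ on $[0,\Phi_\alpha(T)]$. Hence, on $\{t=T\}$,
$$
E^d=\mathcal E(x^d),\qquad \mathcal E(x)=G(\nu_2T+\lambda_2x)-x,
$$
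where $G$ is the response to $u^{\mathbf 1}$.

Let $\bar x$ be a zero of $\mathcal E$ with $F(T-)\le\bar x\le F(T)$. Suppose that $x^d(s)\le\bar x$ and $x^d(s)\ne\bar x$. Since $\lambda_2$ has positive entries and each $G_\alpha$ is strictly increasing,
$$
x^d(s)\le G(\nu_2T+\lambda_2x^d(s))<G(\nu_2T+\lambda_2\bar x)=\bar x .
$$
So the last point of the curve $x^d$ in $\{x\le\bar x\}$ is $\bar x$ itself, and it is reached at $s=T+|\bar x|$.

The zeros of $E^d$ in $\{t=T\}$ are therefore the same for all $d$. In particular, $(s_0,s_1)$ is a full blowup of every $u^d$, starting from a common point $x_*$. The matrix $A=A(s_0)$ is also common, and Lemma 3.1 shows that its spectral radius is one. Let $\ell$ and $v$ be its left and right Perron vectors. The map $\mathcal E$ is $C^1$ near $x_*$, with derivative $A-I$ at $x_*$.

*(ii) One curve for each bottleneck.* For each $\beta$, choose $d^\beta$ so that $\beta$ is the only maximizer of $\gamma\mapsto d^\beta_\gamma v_\gamma$. Fix a population $\alpha$, and let $\lambda_{1,\alpha}$ and $\lambda_{2,\alpha}$ be the corresponding rows. For small $h>0$, let $x^\beta$ be the point of the curve $x^{d^\beta}$ at which $\lambda_{2,\alpha}\cdot(x^\beta-x_*)=h$.

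By Lemma 3.2, $\mathcal E(x^\beta)$ is a positive multiple of the basis vector $e_\beta$. In particular, the points $x^\beta$ are distinct. Moreover,
$$
\nu_{1,\alpha}T+\lambda_{1,\alpha}\cdot x^\beta=M_\alpha(\sigma_\alpha(s_0)+h)
$$
does not depend on $\beta$. Thus each $x^\beta-x^1$ is orthogonal to both rows.

*(iii) The curves separate in $n-1$ directions.* For $\beta\ge2$, let $w^\beta$ be a limit point of $(x^\beta-x^1)/|x^\beta-x^1|$ as $h\downarrow0$. It is nonzero and orthogonal to both rows. Since $\mathcal E$ is $C^1$,
$$
(A-I)w^\beta=\lim\frac{\mathcal E(x^\beta)-\mathcal E(x^1)}{|x^\beta-x^1|}\in\operatorname{span}(e_1,e_\beta)
$$
along the corresponding sequence. This vector is nonzero, because $\ker(A-I)=\mathbb Rv$ and $\lambda_{2,\alpha}\cdot v>0$. It is also annihilated by $\ell$. It is therefore a nonzero multiple of $e_\beta/\ell_\beta-e_1/\ell_1$.

It follows that $w^2,\dots,w^n$ are linearly independent. Both rows are orthogonal to these $n-1$ vectors, so $\lambda_{1,\alpha}$ is a multiple of $\lambda_{2,\alpha}$. As $\alpha$ is arbitrary, (2) holds.

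*(iv) A continuum of limits.* If (2) fails, there are thus $\alpha$ and $T''<T'$ such that $d\mapsto\int_0^{T''}F^d_\alpha$ is not constant. This map is continuous, by Proposition 3.4, Remark 2.7 and dominated convergence. Its range is a nondegenerate interval. ∎

## 5. Complementary result: an all-or-nothing blowup

In this section, we prove Theorem 1.5. The example contains a small group of *detector* neurons that receive drift from population 1 and noise from population 2. The total drift is just enough to bring them to threshold. If drift and noise end together, about half of the detectors fire. If the drift ends first, they wait at threshold while the noise continues, and more of them fire. The rest of the network is tuned to amplify this difference.

*Proof of Theorem 1.5.* We may assume that $\eta<1/4$.

*(i) The network.* For $0<r_1<r_2$, let $\pi(r_1,r_2)=\mathbb P[\min_{[r_1,r_2]}W\le0]$. This probability is a continuous function of $r_2/r_1$. It exceeds $1/2$, and it tends to $1/2$ as $r_2/r_1\to1$. Set $c=\eta/2$. Choose $\theta_1,\theta_2,\theta_3$, and then $\mu\in(0,c)$, such that
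$$
\tfrac12<\pi(c-\mu,c+\mu)<\theta_1<\theta_2<\theta_3<\pi(1,\kappa).
$$
For a small parameter $\zeta>0$, take $\epsilon=2$, $\nu_1=\nu_2=(\zeta^2,\zeta^2)$, and
$$
\lambda_1=\begin{pmatrix}1&1\\1&\zeta^2\end{pmatrix},\qquad\lambda_2=\begin{pmatrix}\zeta^2&\zeta^2\\\zeta^2&\zeta\end{pmatrix}.
$$
The initial laws consist of the following atoms.

| Group | Population | Mass | Position |
|---|---|---|---|
| triggers | 1 and 2 | $c$ in each | $\zeta^2$ |
| detectors | 2 | $\mu$ | $c$ |
| bulk | 1 | $1-c$ | $2c+\theta_2\mu$ |
| bulk | 2 | $1-c-\mu$ | $1/2$ |

While $t\le1$ there is no reset, so $x_\alpha\le1$. As $\zeta\downarrow0$,
$$
m_1=x_1+x_2+O(\zeta^2),\quad \sigma_1=\zeta^2s,\quad m_2=x_1+O(\zeta^2),\quad\sigma_2=\zeta x_2+O(\zeta^2),
$$
with nonnegative error terms. Moreover, $\sigma_2\ge\zeta^2s$.

The drift points toward zero, so a trigger survives up to $s$ with probability at most $\zeta/\sqrt s$. Set $s_0=\sqrt\zeta$ and $c_-=c-\zeta^{3/4}$. Then
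$$
N_1(s_0)\ge c_-\quad\text{and}\quad N_2(s_0)\ge c_-, \tag{14}
$$
counting only the spikes of the triggers.

*(ii) The ratio $(1,1)$.* By (10) and (14), we have $x_1\le x_2+\sqrt\zeta$ as long as $x_2<c_-$. Let $s_1$ be the first parameter at which $t=1$, $x_1=c+\zeta$, or $x_2=c+\theta_1\mu$.

Up to $s_1$, the drift stays a fixed distance short of the position of each bulk. By Kolmogorov's maximal inequality, a bulk neuron fires with probability $O(\zeta^2)$ in population 1 and $O(\zeta)$ in population 2. In particular, $x_1(s_1)\le c+O(\zeta^2)<c+\zeta$.

While $x_2\le c-\mu$, we have $m_2\le c-\mu+o(1)$, so a detector fires with probability $o(1)$. From then until $s_1$, we have $m_2\le c+O(\zeta)$ and $\sigma_2/\zeta\in[c-\mu,c+\mu]$. Brownian scaling gives
$$
x_2(s_1)\le N_2(s_1)\le c+\mu\,\pi(c-\mu,c+\mu)+o(1)<c+\theta_1\mu .
$$
Hence $t(s_1)=1$, and both components of $F^{(1,1)}$ are at most $2c=\eta$ on $[0,1)$.

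*(iii) The ratio $(1,\kappa)$.* Once $N_\alpha\ge b$ for some level $b$, real time stays frozen until $x_\alpha\ge b$. This level is reached because $t(s)\to\infty$. We apply this observation repeatedly, starting from $s_0$ and (14).

First, $x_1$ reaches $c_-$. Until then $\kappa x_2'\le x_1'$, so at that point $x_2\le c/\kappa+\sqrt\zeta$.

Next, $x_2$ reaches $c_-$. During this stage $m_2\ge c-\zeta^{3/4}$, and $\sigma_2/\zeta$ sweeps an interval containing $[c/\kappa+o(1),c-o(1)]$. Since $\zeta^{3/4}=o(\sqrt\zeta)$, a detector has fired by the end of the stage with probability at least $\pi(1,\kappa)-o(1)$. Thus $N_2\ge c+\theta_3\mu$.

Then $x_2$ reaches $c+\theta_3\mu$. Now $m_1\ge2c+\theta_3\mu-o(1)$, which exceeds the position of the first bulk by a fixed amount. So $N_1\ge1-o(1)$, and $x_1$ reaches $1-\eta/2$.

At that point $m_2\ge7/8$. So $N_2\ge1-o(1)$, and $x_2$ also reaches $1-\eta/2$.

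All of this happens at the single time $t(s_0)\le\sqrt\zeta$. For $\zeta$ small, both components of $F^{(1,\kappa)}$ jump there by at least $1-\eta/2-\sqrt\zeta\ge1-\eta$. ∎

## 6. Proofs

### 6.1. First-passage densities

Let $\psi_\theta(y)=(y/\theta)\varphi_\theta(y)$. We use the following result of Lee [14, Theorem 1 and Proposition 3], specialized to Lipschitz boundaries. For $y>0$, the function $H(\cdot,r,y)$ has a continuous density $k$. With $D=M(\sigma)-M(r)$, it satisfies
$$
k(\sigma)=\psi_{\sigma-r}(y-D)+\int_r^\sigma\psi_{\sigma-\tau}(M(\sigma)-M(\tau))\,k(\tau)\,d\tau, \tag{15}
$$
$$
\varphi_{\sigma-r}(y-D)=\int_r^\sigma\varphi_{\sigma-\tau}(M(\sigma)-M(\tau))\,k(\tau)\,d\tau. \tag{16}
$$
Identity (16) says that the density of the killed process vanishes on the boundary.

We also need a survival bound. Replacing the drift by the constant $L$ directed away from zero can only help survival. The formula for a linear boundary then gives
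$$
1-H(r+\theta,r,y)\le\mathbb P[W_\theta\le L\theta+y]-e^{-2Ly}\,\mathbb P[W_\theta\le L\theta-y]\le y\,(\theta^{-1/2}+2L). \tag{17}
$$

*Proof of Lemma 2.2.* By (5), $G$ has a locally integrable density $g$. Integrating (15) over the initial positions and the resets gives, for a.e. $\sigma$,
$$
g(\sigma)=\chi(\sigma)+\int_0^\sigma\psi_{\sigma-\tau}(M(\sigma)-M(\tau))\,g(\tau)\,d\tau,
$$
where
$$
\chi(\sigma)=\int\psi_\sigma(y-M(\sigma))\,p_0(dy)+\int_0^\sigma\psi_{\sigma-r}(\Lambda-M(\sigma)+M(r))\,dG_\epsilon(r).
$$
The function $\chi$ is continuous on $(0,\infty)$. Rescaling $y$ by $\sqrt\sigma$ and using $|M(\sigma)|\le L\sigma$ gives
$$
\chi(0+)=2z_0\int_0^\infty y^2\varphi_1(y)\,dy=z_0 .
$$
The kernel of the Volterra equation is continuous off the diagonal and bounded by $L(\sigma-\tau)^{-1/2}$. Its unique locally integrable solution is therefore given by the Neumann series. This solution is continuous, with $g(0)=z_0$.

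For positivity, (15) and (16) imply
$$
k(\sigma)\ge\Big(\frac{y}{\sigma-r}-2L\Big)\varphi_{\sigma-r}(y-D).
$$
Fix $\sigma_1>0$ and take $r=\sigma_1/2$. With positive probability, the neuron has not fired by $r$ and lies in $[2L\sigma_1+1,\,2L\sigma_1+2]$ at that time. By the Markov property, $g$ is bounded below by a positive constant near $\sigma_1$. ∎

### 6.2. Short-time stability

*Proof of Lemma 2.3.* Take $h<\min(1,\epsilon/L)$ and $\sigma\in[\sigma_0,\sigma_0+h]$. All norms are taken over $[0,\sigma_0+h]$. By (6), $R=\hat R$ up to real time $\Psi(\sigma_0)+Lh$. Hence $\|\Delta G_\epsilon\|\le C\|\Delta\Psi\|$.

Let $\bar G$ be the right side of (5) computed with $\hat H$ and $G_\epsilon$. The proof of Lemma 2.2 shows that $\bar G$ is also $C^1$.

*(i) Changing the boundary.* We use a coupling argument familiar from [12]. Run two copies of (3) with the same starting point and the same Wiener process, one with $M$ and one with $\hat M$. They agree up to $\sigma_0$ and differ by at most $2\|\Delta M\|$ afterwards. When one copy hits zero, the other has either already done so or lies below $2\|\Delta M\|$. By the strong Markov property and (17),
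$$
|G(\sigma)-\bar G(\sigma)|\le2\|\Delta M\|\int_{\sigma_0}^\sigma\big((\sigma-\tau)^{-1/2}+2L\big)\,d(G+\bar G)(\tau)\le C\sqrt h\,\|\Delta M\| .
$$

*(ii) Changing the resets.* Consider the function $(r,y)\mapsto\hat H(\sigma,r,y-\hat M(r))$, extended by zero for $r\ge\sigma$. It takes values in $[0,1]$ and solves the backward heat equation in $\{y>\hat M(r)\}$. Interior estimates bound its first derivatives along the curve $y=\hat M(r)+\Lambda$ in terms of $\Lambda$ and $L$.

So $r\mapsto\hat H(\sigma,r,\Lambda)$ is Lipschitz, uniformly in $\sigma$. It vanishes at $r=\sigma$, while $\Delta G_\epsilon$ vanishes on $[0,\sigma_0]$. Integration by parts yields
$$
|\bar G(\sigma)-\hat G(\sigma)|=\Big|\int_{\sigma_0}^\sigma\hat H(\sigma,r,\Lambda)\,d\Delta G_\epsilon(r)\Big|\le Ch\,\|\Delta\Psi\| .\qquad∎
$$

### 6.3. Continuity with respect to the drive

*Proof of Lemma 2.4.* For the fixed drive $u$, almost every input has three properties.

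1. Each path (3), continued past its first zero, immediately takes negative values. This holds because $M$ is Lipschitz.
2. No scheduled reset time equals $\sup t$, or a value that $t$ takes on an interval of positive length. There are only countably many such values, and $\xi_j$ has a density and is independent of the $j$-th spike time.
3. No spike occurs exactly at $s$. This holds because $G$ is continuous.

We show by induction that the parameters of the successive spikes and resets converge in $[0,\infty]$. If a starting parameter converges to a finite limit, the corresponding paths (3) converge locally uniformly. The limit path is positive before its first zero. By property 1, it is negative on open intervals arbitrarily soon afterwards, and each such interval meets $\mathcal C^k$ for large $k$. The spike parameter therefore converges. If its limit is finite, the scheduled reset time converges too, and by property 2 so does the next starting parameter. Once one of these parameters tends to infinity, so do all later ones.

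By property 3, the spike counts at $s$ converge. They are bounded by $1+t^k(s)/\epsilon$, so dominated convergence gives $N^k(s)\to N(s)$. This convergence is locally uniform, since $N^k$ is monotone and $N$ is continuous. ∎
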